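# A fifth-root law for sparse preconditioning in the matrix-free truncated Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract:**

This report concerns the Newton equation with a positive definite Hessian matrix that is available only through exact matrix-vector products. We assume that the Hessian has condition number at most $\kappa$ and is spectrally equivalent, within a fixed factor $\sigma>1$, to an unknown matrix with at most $d$ nonzero elements per row, where $6\le d\le\sqrt\kappa$. If the sparsity pattern is given, a randomized method solves the equation with $(d^3\kappa)^{1/5}$ products, and for the worst pattern no method does better. If the pattern is not given, $d^2$ further products suffice. For a given pattern we also show that the best condition number that a preconditioner built from $dt$ products can guarantee is $\sqrt{\kappa/t}$ in the worst case, where $\kappa^{1/5}\le t\le\kappa$. All these bounds hold up to logarithmic factors, and only products with the Hessian are counted.

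**Keywords:**
Large scale optimization, truncated Newton method, matrix-free methods, sparse preconditioners, probing, matrix-vector complexity, lower bounds.

## 1 Introduction

Let $F:R^n\to R$, $n\ge2$, be a smooth function that is to be minimized, and let $g$ and $G$ be its gradient and Hessian matrix at the current point. The truncated Newton method obtains its direction vector from an approximate solution of

$$Gs+g=0.\tag{1}$$

In the matrix-free version, $G$ is accessible only through products $Gp$, each of which costs about one gradient evaluation. We treat these products as exact and take their number as the cost of a method. Matrix $G$ is assumed to be positive definite. Writing $\|u\|_G^2=u^TGu$ and $s^*=-G^{-1}g$, we ask for a vector $s$ with

$$\|s-s^*\|_G\le\omega\|s^*\|_G,\qquad 0<\omega<1.\tag{2}$$

If $G$ has condition number $\kappa$, the conjugate gradient method needs $O(\sqrt\kappa\ln(2/\omega))$ products. For general matrices this is optimal, even among randomized methods [5], [9].

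Lukšan, Matonoha and Vlček [16] reduce the cost by treating $G$ as if it had a simple sparsity pattern. They estimate the elements of this fictive matrix from a few gradient differences and use the result as a preconditioner. They consider band patterns and report large savings. We ask how much this idea can save for arbitrary sparse patterns, given only that a good sparse preconditioner exists.

A *pattern* is a symmetric set of positions that contains the diagonal and has at most $d$ positions in every row. We write $A\preceq B$ if $B-A$ is positive semidefinite. Our assumption is that

$$I\preceq G\preceq\kappa I,\qquad G\preceq C_*\preceq\sigma G,\tag{3}$$

where $C_*$ is a symmetric matrix that vanishes outside some pattern. The numbers $\kappa$, $\sigma$, $d$ are known, the matrix $C_*$ is not, and $G$ itself may be dense. The pattern can be either known or unknown.

If $\sigma=1$ and the pattern is known, then $d$ generic products determine $G$. One might expect that a comparable number, perhaps multiplied by logarithms, is enough when $\sigma=1.01$. This is false, but $\sqrt\kappa$ products are not needed either. For fixed $\sigma>1$ and $6\le d\le\sqrt\kappa$, we prove the following statements, up to factors polylogarithmic in $n$ and $\kappa$.

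(R1) If the pattern is known, equation (1) can be solved with $(d^3\kappa)^{1/5}$ products. There are patterns for which every randomized method needs this many.

(R2) If the pattern is unknown, $(d^3\kappa)^{1/5}+d^2$ products suffice. This is optimal for $d\le\kappa^{1/7}$.

(R3) If the pattern is known and $\kappa^{1/5}\le t\le\kappa$, then $dt$ products give a positive definite preconditioner that reduces the condition number to $\sqrt{\kappa/t}$. There are patterns for which no preconditioner of any form, built from $dt$ products, guarantees more.

For bounded $d$, the exponent $1/2$ of the conjugate gradient method is thus replaced by $1/5$, whether or not the pattern is known.

Section 2 reviews earlier work and collects standard tools. Section 3 contains the construction of the preconditioner and the upper bounds. Section 4 contains the lower bounds. Section 5 comments on implementation and on the limits of the results.

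## 2 Building preconditioners from Hessian-vector products

Exactly sparse Hessian matrices can be recovered by graph coloring [7]. The use of the same differences for matrices that do not have the assumed pattern is known as probing or partial matrix estimation, see [6], [8], [16], [17]. Its guarantees concern special classes, such as diagonally dominant matrices or particular discretized problems. Methods that work for every matrix are given in [1], [2], [18]. They control the error in the Frobenius norm, which does not yield the relative accuracy on small eigenvalues that a preconditioner needs. Optimization of the condition number over a small space of preconditioners is studied in [12].

The closest earlier work is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [15]. They assume that $C_*$ is a nonnegative combination of a given list of positive semidefinite matrices, as diagonal matrices and graph Laplacians are. They then find a nearly equally good combination with $\sigma^2$ products, up to logarithmic factors. Theorem 4 below shows that such a result cannot hold for general sparse matrices. We know of no earlier bound below $\sqrt\kappa$, with only logarithmic dependence on $n$, that has been stated under assumption (3). From [15] we take two ideas: the use of matrix multiplicative weights, and the gradual removal of a diagonal shift.

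We use the following notation. If the pattern is known, $\mathcal J$ is the family of the index sets of its rows and $\chi=1$. Otherwise $\mathcal J$ is the family of all index sets of size $d\le n$ and $\chi=d$. A vector is *sparse* if its support lies in a member of $\mathcal J$. A symmetric matrix is *admissible* if it has the known pattern or, in the second case, at most $d$ nonzero elements per row. The cone of all sums of matrices $cc^T$ with sparse $c$ is denoted by $\mathcal K$. It contains $I$.

The allowed failure probability is $\delta\le1/2$. The symbol $\tilde O$ hides a fixed polynomial in $\sigma$ and $\ln(n\kappa/\delta)$. In particular, $\ln(d|\mathcal J|)=\tilde O(\chi)$. Finally, $\mathrm{cond}(PG)$ is the ratio of the extreme eigenvalues of $PG$.

The first lemma follows from [20, Theorems 2.8.2 and 4.6.1] and the union bound.

**Lemma 1** *Let $Y\succeq0$ and $0<\eta\le1/2$. Let $\hat Y$ be the mean of $vv^T$ over $m$ independent samples $v\sim N(0,Y)$. Fix at most $N$ subspaces of dimension at most $d+1$ and at most $N$ matrices $A\succeq0$. If $m\ge c\eta^{-2}(d+\ln(N/\delta))$, where $c$ is an absolute constant, then with probability at least $1-\delta$*

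$$|u^T(\hat Y-Y)u'|\le\eta\|u\|_Y\|u'\|_Y,\qquad|\mathrm{tr}\,(\hat Y-Y)A|\le\eta\,\mathrm{tr}\,YA$$

*for all $u,u'$ lying in a common fixed subspace and for all the fixed matrices $A$.*

Our method relies on Lemma 1 a total of $\tilde O(\chi)$ times. Each time the samples are new, while $Y$, the subspaces and the matrices are determined by $G$ and by the previous steps. Dividing $\delta$ among these uses affects only logarithmic factors. In Section 3 we therefore argue on the event that all of them succeed.

The second lemma is the regret bound for matrix multiplicative weights, see [3].

**Lemma 2** *Let $D_1,\dots,D_T$ be symmetric matrices of order $\nu\ge2$ with $\|D_i\|\le w$, and let $T\ge\ln\nu$. Set*

$$M_i=\frac1w\sqrt{\frac{\ln\nu}{T}}\sum_{j<i}D_j,\qquad\Pi_i=\frac{\exp M_i}{\mathrm{tr}\exp M_i}.$$

*Then*

$$\lambda_{\max}\Big(\frac1T\sum_iD_i\Big)\le\frac1T\sum_i\mathrm{tr}\,\Pi_iD_i+2w\sqrt{\frac{\ln\nu}T}.$$

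**Lemma 3** *(a) If $0<2a\le b$ and $j\ge0$, there is a polynomial $\psi$ of degree $O((j+1)\sqrt{b/a}\,\ln(b/a))$ such that $1/2\le x^j\psi(x)^2\le1$ on $[a,b]$.*

*(b) If $A$, $B$ are positive definite and $j\ge1$ is an integer, then $\mathrm{tr}\,(A+B)^{-j}\le\mathrm{tr}\,A^{1-j}B^{-1}$.*

**Proof** (a) The function $x^{-j/2}$ is analytic and bounded by $(a/2)^{-j/2}$ inside the ellipse with foci $a$, $b$ that passes through $a/2$. The Bernstein parameter of this ellipse is at least $1+\sqrt{a/b}$. By [19, Theorem 8.2], a polynomial of the stated degree approximates the function with error at most $b^{-j/2}/10$. We divide this polynomial by $1.1$.

(b) Let $Q=(I+A^{-1/2}BA^{-1/2})^{-1}$, so that $Q^j\preceq Q\preceq A^{1/2}B^{-1}A^{1/2}$. The Lieb-Thirring inequality [4, Section IX.2] gives

$$\mathrm{tr}\,(A+B)^{-j}=\mathrm{tr}\,(A^{-1/2}QA^{-1/2})^j\le\mathrm{tr}\,A^{-j}Q^j\le\mathrm{tr}\,A^{1-j}B^{-1}.\qquad\square$$

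## 3 Sparse preconditioners obtained from random products

Throughout this section, (3) holds, $1\le t\le\kappa$, and

$$\mu=\sqrt{\kappa/t}.$$

The method uses two kinds of random vectors. About $d$ of them are expensive, costing about $\sqrt\mu$ products each. They define a weight matrix $\Omega$, which indicates where an overestimate of $G$ is harmful. About $dt$ of them are cheap, and they are used to fit a sparse matrix to $G$. Such a fit need not be valid for vectors outside the sample. The main point is that it can be repaired by adding an element of $\mathcal K$ of small weight.

In Lemmas 4–6, we are given explicit symmetric matrices $H$ and $\Omega$ such that

$$H\succeq G,\qquad H\succeq\mu I,\qquad\Omega\succeq\frac1{2n\kappa}I,\qquad\mathrm{tr}\,\Omega G\le1.\tag{4}$$

We write $\tilde A=H^{-1/2}AH^{-1/2}$ for matrices and $\tilde c=H^{-1/2}c$ for vectors.

For $J\in\mathcal J$, let the columns of $F_J$ be an $\Omega$-orthonormal basis of the vectors supported in $J$. The letters $U$, $V$ denote positive semidefinite block diagonal matrices with one block of order $|J|$ for every $J\in\mathcal J$. Their order is $\nu\le d|\mathcal J|$. We set

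$$S(U)=\sum_JF_JU_JF_J^T,\qquad Z(U)=(I+\tilde S(U))^{-1},\qquad f_Y(U)=\mathrm{tr}\,YZ(U).$$

Then $S(U)\in\mathcal K$, $\mathrm{tr}\,\Omega S(U)=\mathrm{tr}\,U$ and $\|\tilde S(U)\|\le2n\kappa\,\mathrm{tr}\,U$. For $Y\succeq0$, the function $f_Y$ is convex and has values in $[0,\mathrm{tr}\,Y]$.

For $\lambda>0$ we also use the convex function

$$\varphi_Y(U)=\min_V\big(f_Y(U+V)+\lambda\,\mathrm{tr}\,V\big).\tag{5}$$

Let $V$ attain this minimum and let $Z=Z(U+V)$. The gradient of $f_Y$ at $U+V$ is $-\Gamma$, where $\Gamma$ has the blocks $F_J^TH^{-1/2}ZYZH^{-1/2}F_J$. The optimality conditions, and comparison with $V=0$, give

$$0\preceq\Gamma\preceq\lambda I,\qquad\mathrm{tr}\,\Gamma V=\lambda\,\mathrm{tr}\,V\le\mathrm{tr}\,Y.\tag{6}$$

Together with the gradient inequality for $f_Y$, they imply that for all $U'$

$$\varphi_Y(U')\ge\varphi_Y(U)-\mathrm{tr}\,\Gamma(U'-U).\tag{7}$$

We first show that $f_Y$ can be minimized from few samples, although its Lipschitz constant is large. The repeated halving in the proof is modelled on the localization technique of [10].

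**Lemma 4** *Let $Y\succeq0$, $\mathrm{tr}\,Y\le1$, $0<b\le\kappa$ and $0<\zeta<1$ with $1/\zeta=\tilde O(1)$. From $\tilde O(d\chi)$ samples of $N(0,Y)$ one can compute $U$ such that*

$$\mathrm{tr}\,U\le2b,\qquad f_Y(U)\le\min_{\mathrm{tr}\,V\le b}f_Y(V)+\zeta.$$

**Proof** Set $k=\lceil\log_2(4n\kappa^2/\zeta)\rceil$ and $\eta=\zeta/(8k)$. We claim that if $U$ and $\lambda$ are fixed and $\hat Y$ is formed from $\tilde O(d)$ new samples, then

$$\varphi_{\hat Y}(U)\ge\varphi_Y(U)-2\eta.\tag{8}$$

Let $V$, $Z$, $\Gamma$ correspond to $\varphi_Y(U)$, and let $V'$ be arbitrary. For positive definite $Q$ and symmetric $R$ one has $Q^{-1}\succeq2R-RQR$. Taking $Q=I+\tilde S(U+V')$ and $R=Z/\sqrt{1+\eta}$, we obtain

$$(1+\eta)Z(U+V')\succeq2Z-ZQZ=Z+Z\tilde S(V)Z-Z\tilde S(V')Z.$$

We apply Lemma 1 to the ranges of the matrices $ZH^{-1/2}F_J$ and to the matrix $Z+Z\tilde S(V)Z$. By (6),

$$\mathrm{tr}\,\hat YZ\tilde S(V')Z\le(1+\eta)\lambda\,\mathrm{tr}\,V',\qquad\mathrm{tr}\,\hat Y(Z+Z\tilde S(V)Z)\ge(1-\eta)\varphi_Y(U).$$

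Hence $f_{\hat Y}(U+V')+\lambda\,\mathrm{tr}\,V'\ge\frac{1-\eta}{1+\eta}\varphi_Y(U)$. Since $\varphi_Y\le1$, this proves (8).

Let $U_0=0$, let $V_0$ minimize $f_Y$ subject to $\mathrm{tr}\,V\le b$, and set $b_j=2^{-j}b$. We construct matrices $U_j$, which are computed, and $V_j$, which occur only in the analysis, such that

$$\mathrm{tr}\,V_j\le b_j,\qquad f_Y(U_j+V_j)\le f_Y(V_0)+4j\eta.\tag{9}$$

Given $U_j$, set $\lambda=2/b_j$ and $T=\lceil16\eta^{-2}\ln\nu\rceil$. For $i=1,\dots,T$, let $\Pi_i$ be the matrix of Lemma 2 for $\Gamma_1,\dots,\Gamma_{i-1}$ and $w=\lambda$. Draw a new $\hat Y_i$, and let $\Gamma_i$ be the matrix $\Gamma$ corresponding to $\varphi_{\hat Y_i}(U_j+b_j\Pi_i)$. Using (8), then (7), and then Lemma 1 for the matrix $Z(U_j+V_j)$, we get

$$\begin{aligned}\varphi_Y(U_j+b_j\Pi_i)&\le\varphi_{\hat Y_i}(U_j+V_j)+\mathrm{tr}\,\Gamma_i(V_j-b_j\Pi_i)+2\eta\\&\le f_Y(U_j+V_j)+\mathrm{tr}\,\Gamma_i(V_j-b_j\Pi_i)+3\eta.\end{aligned}$$

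Since $\Gamma_i\succeq0$ and $\mathrm{tr}\,V_j\le b_j$, Lemma 2 bounds the mean of the trace terms by $2b_j\lambda\sqrt{\ln\nu/T}\le\eta$. Set $U_{j+1}=U_j+(b_j/T)\sum_i\Pi_i$. Convexity gives $\varphi_Y(U_{j+1})\le f_Y(U_j+V_j)+4\eta$. Let $V_{j+1}$ be the minimizer in (5) for $U_{j+1}$. By (6), its trace is at most $1/\lambda=b_{j+1}$, so (9) holds for $j+1$.

Finally, $\mathrm{tr}\,U_k\le2b$ and $\|\tilde S(V_k)\|\le\zeta/2$. Therefore

$$f_Y(U_k)\le(1+\zeta/2)f_Y(U_k+V_k)\le f_Y(V_0)+\zeta.$$

We have used $kT=\tilde O(\chi)$ groups of $\tilde O(d)$ samples. □

We fit $G$ by matrices from the set

$$\mathcal C=\{C\text{ admissible}:\ 0\preceq C\preceq\sigma H,\ \ \mathrm{tr}\,\Omega C^2\le\sigma^2\kappa\}.$$

It contains $C_*$, because $C_*^2\preceq\sigma\kappa C_*\preceq\sigma^2\kappa G$. The next lemma is the central estimate. It shows that a sample can be misleading about $\mathcal C$ only if a correction of small weight decreases $f_Y$ substantially.

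**Lemma 5** *Let $Y\succeq0$, $\mathrm{tr}\,Y\le1$, $b>0$, $0<\eta\le1/2$ and*

$$\gamma=\mathrm{tr}\,Y-\min_{\mathrm{tr}\,V\le b}f_Y(V).$$

*If $\hat Y$ is formed from $\tilde O(d/\eta^2)$ samples of $N(0,Y)$, then simultaneously for all $C\in\mathcal C$*

$$|\mathrm{tr}\,(\hat Y-Y)\tilde C|\le\eta\sigma\sqrt{\frac\kappa{\mu b}}+3\sigma\sqrt\gamma.$$

**Proof** Consider (5) with $U=0$ and $\lambda=1/b$. Let $V$ be the minimizer and $Z=Z(V)$. This matrix does not depend on the samples. By (6), $\mathrm{tr}\,V\le b$, so $\mathrm{tr}\,Y(I-Z)\le\gamma$. The inequality $\Gamma\preceq I/b$ means that

$$\|Z\tilde c\|_Y^2\le c^T\Omega c/b\qquad\text{for every sparse }c.$$

Let $e_i$ be the coordinate vectors. We apply Lemma 1 to the matrices $I$ and $I-Z$, and to the subspaces spanned by one $\tilde e_i$ and the range of one $ZH^{-1/2}F_J$.

Let $C\in\mathcal C$ have columns $c_i$, so that $\tilde C=\sum_i\tilde c_i\tilde e_i^T$. Then

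$$|\mathrm{tr}\,(\hat Y-Y)Z\tilde C|\le\eta\sum_i\|\tilde e_i\|_Y\|Z\tilde c_i\|_Y\le\eta\sqrt{\mathrm{tr}\,YH^{-1}}\sqrt{\frac{\mathrm{tr}\,\Omega C^2}b}\le\eta\sigma\sqrt{\frac\kappa{\mu b}}.$$

Since $\|\tilde C\|\le\sigma$ and $(I-Z)^2\preceq I-Z$, the Cauchy-Schwarz inequality gives

$$|\mathrm{tr}\,\hat Y(I-Z)\tilde C|\le\sigma\sqrt{\mathrm{tr}\,\hat Y}\sqrt{\mathrm{tr}\,\hat Y(I-Z)}\le2\sigma\sqrt\gamma.$$

In the same way, $|\mathrm{tr}\,Y(I-Z)\tilde C|\le\sigma\sqrt\gamma$. Adding the three estimates proves the lemma. □

The following algorithm improves the upper bound $H$. Its parameters are

$$\beta=225\sigma^2,\quad w=\sigma+\beta,\quad\zeta=\frac1{100w},\quad b=\frac\mu{4\beta},\quad\eta=\frac1{3000\sigma^2\sqrt t},\quad T=\lceil100w^2\ln n\rceil.$$

**Algorithm 1** *Improvement of the upper bound $H$*

**Do** $i=1$ **to** $T$, performing steps 1–3 for both signs:

1. Let $\Pi_i^\pm$ be the matrix of Lemma 2 for $D_1^\pm,\dots,D_{i-1}^\pm$. Set up a sampler for $N(0,Y^\pm)$, where $(1-\zeta)\Pi_i^\pm\preceq Y^\pm\preceq\Pi_i^\pm$.
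2. Compute $U_i^\pm$ by Lemma 4 applied to $Y^\pm$.
3. Draw $\hat Y^\pm$ as in Lemma 5 and evaluate $\mathrm{tr}\,\hat Y^\pm\tilde G$.
4. Choose $C_i\in\mathcal C$ such that $\mathrm{tr}\,\hat Y^+(\tilde C_i-\sigma\tilde G)\le0$ and $\mathrm{tr}\,\hat Y^-(\tilde G-\tilde C_i)\le0$.
5. Define $D_i^+=\tilde C_i-\sigma\tilde G-\beta(I-Z(U_i^+))$ and $D_i^-=\tilde G-\tilde C_i-\beta(I-Z(U_i^-))$.

**End do**

Set $C=\frac1T\sum_iC_i$, $\ S=\frac\beta T\sum_iS(U_i^++U_i^-)$ and $H_+=C+S+\frac14H+\mu I$.

**Lemma 6** *Algorithm 1 can be carried out with $\tilde O(dt+d\chi)$ products. There is $N\in\mathcal K$ with $\mathrm{tr}\,\Omega N\le3\mu$ such that*

$$G+\mu I\preceq H_+\preceq\sigma G+\tfrac12H+N.$$

**Proof** Step 4 is feasible, since $C_*$ satisfies both inequalities. Moreover, $\|D_i^\pm\|\le w$.

The exponent $M$ that defines $\Pi_i^\pm$ is the sum of an explicit matrix and a multiple of $\tilde G$. Thus a product with $M$ costs one product with $G$. We have $\|M\|\le\sqrt{T\ln n}=\tilde O(1)$. A scaled Taylor polynomial $\psi$ of $e^{x/2}$, of degree $\tilde O(1)$, therefore satisfies

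$$(1-\zeta/4)e^M\preceq\psi(M)^2\preceq e^M.$$

Applying $\psi(M)$ to standard Gaussian vectors, we sample from $N(0,\psi(M)^2)$. By Lemma 1, $\tilde O(d)$ such samples give an estimate $\tau$ of $\mathrm{tr}\,\psi(M)^2$ with relative error at most $\zeta/8$. The matrix $Y^\pm=(1-\zeta/2)\psi(M)^2/\tau$ has the property required in step 1. Each sample costs $\tilde O(1)$ products, and steps 2 and 3 need $\tilde O(d\chi+dt)$ samples. This proves the bound on the cost.

Fix $i$ and a sign, and omit both from the notation. Let $\gamma$ be the number from Lemma 5. Lemma 4 gives $\mathrm{tr}\,Y(I-Z(U))\ge\gamma-\zeta$, and Lemma 1 gives $|\mathrm{tr}\,(\hat Y-Y)\tilde G|\le\eta$. By the choice of the parameters, $\eta\sigma\sqrt{\kappa/(\mu b)}=1/100$. Step 4 and Lemma 5 now imply

$$\mathrm{tr}\,\Pi D\le\zeta w+\mathrm{tr}\,YD\le\zeta w+\frac1{100}+\sigma\eta+\beta\zeta+(3\sigma\sqrt\gamma-\beta\gamma)\le\frac5{100},$$

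where we used $3\sigma\sqrt\gamma-\beta\gamma\le9\sigma^2/(4\beta)=1/100$.

By Lemma 2, $\frac1T\sum_iD_i^\pm\preceq I/4$ for both signs. Since $I-Z(U)\preceq\tilde S(U)$, it follows that

$$G-\tfrac14H-S\preceq C\preceq\sigma G+\tfrac14H+S.$$

This gives the assertion with $N=2S+\mu I$, because $\mathrm{tr}\,\Omega S\le4\beta b=\mu$ and $\mathrm{tr}\,\Omega\le\mathrm{tr}\,\Omega G\le1$. □

**Lemma 7** *Let $X$ be positive definite. From $\tilde O(d)$ samples of $N(0,X)$ and $\tilde O(dt+d\chi)$ products, one can compute $H\succeq G$ such that*

$$\mathrm{tr}\,XH\le(2\sigma+42\mu)\,\mathrm{tr}\,XG.$$

**Proof** Form $\hat X$ by Lemma 1 with $\eta=1/2$. Then $\mathrm{tr}\,\hat XG\le\frac32\mathrm{tr}\,XG$, and $\mathrm{tr}\,XN\le2\,\mathrm{tr}\,\hat XN$ for all $N\in\mathcal K$. The matrices

$$\Omega=\frac{\hat X}{2\,\mathrm{tr}\,\hat XG}+\frac I{2n\kappa},\qquad H=\kappa I$$

satisfy (4). Apply Algorithm 1 $\lceil\log_2\kappa\rceil$ times, each time replacing $H$ by $H_+$. By Lemma 6, conditions (4) are preserved. Summing the geometric series, we find that the final matrix satisfies $H\preceq2\sigma G+N$, where $N\in\mathcal K$ and $\mathrm{tr}\,\Omega N\le1+6\mu\le7\mu$. Therefore

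$$\mathrm{tr}\,XN\le2\,\mathrm{tr}\,\hat XN\le4\,(\mathrm{tr}\,\hat XG)(\mathrm{tr}\,\Omega N)\le42\mu\,\mathrm{tr}\,XG.\qquad\square$$

Lemma 7 controls $H$ only on average. A few such matrices together control all directions.

**Theorem 1** *Let (3) hold, $1\le t\le\kappa$ and $p=\lceil\ln n\rceil$. There is a randomized algorithm that uses*

$$\tilde O\big(dt+d(\kappa/t)^{1/4}+d\chi\big)$$

*products and, with probability at least $1-\delta$, returns positive definite matrices $H_1,\dots,H_p$ such that $P=H_1^{-1}+\dots+H_p^{-1}$ satisfies*

$$\mathrm{cond}(PG)=O\big((\sigma+\sqrt{\kappa/t})\ln n\big).$$

*If the pattern is known, each $H_j$ has at most $d^2$ nonzero elements per row.*

**Proof** Set $K=4(2\sigma+42\mu)$ and $\theta=1/(2eK)$. We construct $P$ such that

$$\theta G^{-1}\preceq P\preceq pG^{-1}.\tag{10}$$

Assume first that we have an explicit matrix $Q$ with $(\theta/2)G^{-1}\preceq Q\preceq pG^{-1}$. Suppose that $H_1,\dots,H_{j-1}\succeq G$ have been found, and set

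$$P_{j-1}=\sum_{i<j}H_i^{-1},\qquad A_{j-1}=\theta I+G^{1/2}P_{j-1}G^{1/2},\qquad X_j=G^{-1/2}A_{j-1}^{1-j}G^{-1/2}.$$

The spectra of $A_{j-1}$ and $Q^{1/2}GQ^{1/2}$ lie in $[\theta/2,p+1]$. Let $\psi$ and $\psi'$ be the polynomials of Lemma 3(a) on this interval, for the exponents $1$ and $j-1$ respectively. If $z$ is a standard Gaussian vector, then $Q^{1/2}\psi(Q^{1/2}GQ^{1/2})z$ has covariance between $G^{-1}/2$ and $G^{-1}$. Since $\theta I+P_{j-1}G=G^{-1/2}A_{j-1}G^{1/2}$, the vector

$$v=\psi'(\theta I+P_{j-1}G)\,Q^{1/2}\psi(Q^{1/2}GQ^{1/2})z$$

has covariance $X$ with $X_j/4\preceq X\preceq X_j$. One such vector costs $\tilde O(\sqrt K)=\tilde O((\kappa/t)^{1/4})$ products.

Lemma 7 gives $H_j\succeq G$ with $\mathrm{tr}\,X_jH_j\le K\,\mathrm{tr}\,X_jG$. By Lemma 3(b) with $B=G^{1/2}H_j^{-1}G^{1/2}$,

$$\mathrm{tr}\,A_j^{-j}\le\mathrm{tr}\,X_jH_j\le K\,\mathrm{tr}\,A_{j-1}^{-(j-1)}.$$

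Thus $\mathrm{tr}\,A_p^{-p}\le K^pn$, so that $A_p\succeq I/(eK)=2\theta I$. This is the left inequality in (10) for $P=P_p$. The right inequality follows from $H_j\succeq G$.

It remains to supply $Q$. Consider the matrices

$$(1-2^{-i})G+2^{-i}\kappa I,\qquad i=0,1,\dots,\lceil\log_2\kappa\rceil,$$

followed by $G$ itself. All of them satisfy (3) with the same pattern, and each lies between its predecessor and one half of its predecessor. For the first one, (10) holds with $P=I/\kappa$. We treat the others in turn, using the previous $P$ as $Q$. This multiplies the cost by $O(\ln2\kappa)$.

Each $H_j$ is a sum of admissible matrices and elements of $\mathcal K$. For a known pattern, its nonzero elements therefore lie in the sets $J\times J$, $J\in\mathcal J$. Every index belongs to at most $d$ of these sets, which proves the last assertion. □

**Theorem 2** *Let (3) hold and $d\le\sqrt\kappa$. There is a randomized algorithm that, with probability at least $1-\delta$, computes $s$ satisfying (2) with*

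$$\tilde O\big((d^3\kappa)^{1/5}\ln(2/\omega)\big)$$

*products if the pattern is known. If the pattern is unknown, $\tilde O(d^2)$ further products suffice.*

**Proof** The matrix $G'=I+G/d^2$ satisfies (3) with the same pattern and with $\kappa$ replaced by $\kappa'=2\kappa/d^2$. Apply Theorem 1 to $G'$ with $t=(\kappa')^{1/5}$. This takes $\tilde O(dt+d\chi)$ products and gives $\mathrm{cond}(PG')=\tilde O(t^2)$. Since $G\preceq d^2G'\preceq(1+d^2)G$, we have $\mathrm{cond}(PG)=\tilde O(d^2t^2)$. The conjugate gradient method preconditioned by $P$ therefore reaches (2) in $\tilde O(dt\ln(2/\omega))$ steps. Finally, $dt=(2d^3\kappa)^{1/5}$. □

## 4 Lower bounds obtained by stretching a dense matrix

We now show that Theorems 1 and 2 cannot be improved for general patterns. Each variable of a dense random matrix $W$ is replaced by many copies, which are tied together by a stiff penalty. The elements of $W$ can then be spread over the copies, which gives a sparse matrix. This resembles matrix stretching [13]. The Hessian, however, applies $W$ only to the means of the copies, so a product with it reveals no more than one product with $W$.

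In this section $\sigma>1$ is fixed, $\varepsilon=(\sigma-1)/(\sigma+1)$, and all constants may depend on $\sigma$. Algorithms may be randomized and adaptive, and they know the pattern. The auxiliary letters of Section 3 are used with new meanings.

The first lemma is a variant of the Wishart lower bound of Braverman, Hazan, Simchowitz and Woodworth [5], and it uses their conditioning argument.

**Lemma 8** *Let $r\ge1000$ and $W=XX^T$, where $X$ is a standard Gaussian matrix of order $r$. An algorithm that uses at most $r/100$ products with $W$ finds $x$ with $\|x-W^{-1}e_1\|_W\le\frac12\|W^{-1}e_1\|_W$ with probability less than $1/8$.*

**Proof** We may assume that the algorithm is deterministic, that it multiplies by orthonormal vectors $v_1,\dots,v_m$, where $m\le r/100+1$, and that $x$ lies in their span. Let $V_j=[v_1,\dots,v_j]$ and $E_j=V_j(V_j^TWV_j)^{-1}V_j^T$, with $E_0=0$. Set

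$$W_j=W-WE_jW,\qquad\rho_j=e_1-WE_je_1,\qquad\phi_j=e_1^TE_je_1.$$

Conditionally on the first $j$ answers, $W_j$ is a Wishart matrix on the orthogonal complement of $v_1,\dots,v_j$, with dimension and number of degrees of freedom both equal to $r-j$. This follows by induction. Given the earlier answers, the $j$-th answer is equivalent to $W_{j-1}v_j$. By orthogonal invariance and the Bartlett decomposition,

$$W_{j-1}v_j=a_jv_j+\sqrt{a_j}\,z_j,$$

where $a_j$ is chi-square with $r-j+1$ degrees of freedom, $z_j$ is standard Gaussian in the remaining $r-j$ dimensions, and $a_j$, $z_j$, $W_j$ are conditionally independent.

With $c_j=v_j^T\rho_{j-1}$, one step of Gaussian elimination gives

$$\phi_j=\phi_{j-1}+c_j^2/a_j,\qquad\rho_j=\rho_{j-1}-c_jv_j-c_jz_j/\sqrt{a_j}.$$

Hence $\phi_j$ and $\|\rho_j\|^2$ have the same conditional expected increment $c_j^2/(r-j-1)$. Since $c_j^2\le\|\rho_{j-1}\|^2$, we obtain

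$$1+\mathbb E\phi_m=\mathbb E\|\rho_m\|^2\le\prod_{j=1}^m\frac{r-j}{r-j-1}=\frac{r-1}{r-m-1},$$

so $\mathbb E\phi_m\le0.013$.

The least squared error in the span of $v_1,\dots,v_m$ is $e_1^TW^{-1}e_1-\phi_m$. Success therefore requires $\phi_m\ge\frac34e_1^TW^{-1}e_1$. The reciprocal of $e_1^TW^{-1}e_1$ is chi-square with one degree of freedom, so it exceeds $4$ with probability less than $0.05$. By Markov's inequality, $\phi_m\ge3/16$ has probability less than $0.07$. □

We now describe the stretching. Let $k,q\ge1$, $k_0\in\{0,k\}$ and $r=kq+k_0$. Partition a positive definite matrix $W$ of order $r$ as

$$W=\begin{bmatrix}A&B\\B^T&D\end{bmatrix},\qquad R=A^{-1}B,\qquad S=D-B^TA^{-1}B.$$

Here $A$ consists of blocks $A_{\alpha\beta}$ of order $k$, $1\le\alpha,\beta\le q$, and $R$ has block rows $R_\alpha$. If $k_0=0$, then $B$, $D$, $R$, $S$ and the variables $y$ below are absent.

A vector $v\in R^n$, $n=(k+k_0)q^2$, consists of parts $x_{\alpha\beta}\in R^k$ and $y_{\alpha\beta}\in R^{k_0}$. We use the scaled norm $|v|^2=\|v\|^2/q$, and we define

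$$\bar x_\alpha=\frac1q\sum_\beta x_{\alpha\beta},\qquad\bar y=\frac1{q^2}\sum_{\alpha,\beta}y_{\alpha\beta},\qquad\bar v=(\bar x,\bar y)\in R^r.$$

Let $\xi$ be the vector of the deviations $x_{\alpha\beta}-\bar x_\alpha$ and $y_{\alpha\beta}-\bar y$. Then $|v|^2=\|\bar x\|^2+q\|\bar y\|^2+|\xi|^2$.

For every $q$ there is a connected graph on $q$ vertices, of degree at most four, whose nonzero Laplacian eigenvalues exceed a positive absolute constant. For large $q$ this follows from [11], and for small $q$ we take a path. For each $\alpha$, join the copies $x_{\alpha\beta}$ by this graph. Join the copies $y_{\alpha\beta}$ by its Cartesian square, which has the same spectral gap. A suitable multiple $\Lambda(v)$ of the sum of squared differences along all edges satisfies $|\xi|^2\le\Lambda(v)\le O(1)|\xi|^2$. We identify symmetric matrices with quadratic forms and set

$$G(v)=\bar v^TW\bar v+M\Lambda(v).\tag{11}$$

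**Lemma 9** *Let $\|W\|\le10$. Let numbers $0<\lambda,\lambda_0\le1$, $h\ge10$ and $z\ge0$ satisfy*

$$A\succeq\lambda I,\qquad q\|A_{\alpha\beta}\|+10\le h\ \ (\alpha\ne\beta),\qquad\|R_\alpha\|\le z,\qquad\bar v^TW\bar v\ge\lambda_0(\|\bar x\|^2+q\|\bar y\|^2).$$

*Set $M=3(1+z^2)h^2/(\varepsilon^2\lambda)$. Then $qG/\lambda_0$ satisfies (3) with $\kappa=O(M/\lambda_0)$, for a pattern that does not depend on $W$. This pattern has at most $2k+4$ positions per row if $k_0=0$, and at most $4k+8$ if $k_0=k$.*

**Proof** The bounds $\lambda_0|v|^2\le G(v)\le O(M)|v|^2$ follow directly from (11). For $u=(u_{\alpha\beta})$, define

$$E(u)=\sum_{\alpha\ne\beta}u_{\alpha\beta}^TA_{\alpha\beta}u_{\beta\alpha}+\frac1q\sum_{\alpha,\beta}u_{\alpha\beta}^TA_{\alpha\alpha}u_{\alpha\beta}.$$

Then $|E(u)|\le h|u|^2$. Set $u_{\alpha\beta}=x_{\alpha\beta}+R_\alpha y_{\alpha\beta}$ and

$$C(v)=E(u)+\frac1{q^2}\sum_{\alpha,\beta}y_{\alpha\beta}^TSy_{\alpha\beta}+M\Lambda(v).$$

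The first two terms couple the variables at $(\alpha,\beta)$ only with those at $(\alpha,\beta)$ and $(\beta,\alpha)$. The last term adds at most four neighbours to a component of $x$ and eight to a component of $y$. This gives the stated pattern.

Let $a=\bar x+R\bar y$ and write $u_{\alpha\beta}=a_\alpha+u'_{\alpha\beta}$. Then $|u'|^2\le(1+z^2)|\xi|^2$. If $u'=0$, then $E(u)=a^TAa$. In general,

$$|E(u)-a^TAa|\le2h\|a\||u'|+h|u'|^2\le\varepsilon\,a^TAa+\frac{2h^2}{\varepsilon\lambda}|u'|^2.\tag{12}$$

The second term of $C(v)$ differs from $\bar y^TS\bar y$ by at most $10|\xi|^2$. Since $\bar v^TW\bar v=a^TAa+\bar y^TS\bar y$, we obtain

$$|C(v)-G(v)|\le\varepsilon\,\bar v^TW\bar v+\varepsilon M|\xi|^2\le\varepsilon G(v).$$

Thus $G\preceq C/(1-\varepsilon)\preceq\sigma G$. □

**Lemma 10** *Let $W=XX^T/r$, where $X$ is standard Gaussian of order $r=kq+k_0\ge1000$. If $k_0=k$, assume that $k\ge\ln(200q)$. With probability at least $0.9$, we have $\|W\|\le9$, and the assumptions of Lemma 9 hold with nonrandom numbers satisfying*

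$$1/\lambda=O(q^2),\qquad1/\lambda_0=O(r^2),\qquad h^2=O\big(q+q\ln(2q)/k\big),\qquad z=O(1).$$

**Proof** For a standard Gaussian $a\times b$ matrix $N$ and $s>0$, we use the bounds

$$\Pr\big(\|N\|>\sqrt a+\sqrt b+s\big)\le e^{-s^2/2},\qquad\Pr\Big(\|N^\dagger\|>\frac{es\sqrt b}{b-a+1}\Big)\le s^{-(b-a+1)},$$

the second of which requires $2\le a\le b$, see [14, Section 10 and Proposition A.3]. The constants are chosen so that each of the six estimates below fails with probability at most $0.01$.

First, $\|X\|\le3\sqrt r$ and $\|W^{-1}\|=O(r^2)$. Let $X_\alpha$ denote the block rows of $X$. Given $X_\beta$, the matrix $X_\alpha X_\beta^T$, $\alpha\ne\beta$, is a standard Gaussian matrix of order $k$ multiplied by $(X_\beta X_\beta^T)^{1/2}$. A union bound gives $\|A_{\alpha\beta}\|^2=O((k+\ln2q)/r)$ for all $\alpha\ne\beta$. This yields the bound on $h$, and it completes the proof when $k_0=0$ and $k=1$. For $k_0=0$ and general $k$, see the remark that follows the proof.

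Let $k_0=k$. Let $X'$ consist of the first $kq$ rows of $X$ and $X''$ of the remaining rows. The second bound applied to $X'$ gives $\|A^{-1}\|=O(r^2/k^2)=O(q^2)$. The matrix $rS$ is the Gram matrix of a square Gaussian matrix of order $k$, so $\|S^{-1}\|=O(rk)$. Since $\bar v^TW\bar v\ge\bar y^TS\bar y$ and $qrk\le r^2$, we can take $1/\lambda_0=O(r^2)$.

Finally, $R=(X'X'^T)^{-1}X'X''^T$. Given $X'$, the block $R_\alpha$ is distributed as $T_\alpha^{-1/2}N$. Here $N$ is standard Gaussian of order $k$, and $T_\alpha^{-1}$ is the $\alpha$-th diagonal block of $(X'X'^T)^{-1}$. The matrix $T_\alpha$ is the Gram matrix of the rows of $X_\alpha$ projected orthogonally to the other rows of $X'$, that is, of a Gaussian $k\times2k$ matrix. Hence $\|R_\alpha\|\le4\sqrt k\cdot e^2\sqrt{2k}/(k+1)=O(1)$ for all $\alpha$, except with probability at most $2qe^{-k}\le0.01$. □

**Remark 1** When $k_0=0$ we have $A=W$, so the constant in $1/\lambda=O(q^2)$ then depends on $k$: the proof gives $1/\lambda=O(k^2q^2)$. All the other constants in Lemma 10 are absolute. For $k_0=0$, the bound on $\lambda$ is used below only with $k=1$.

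**Theorem 3** *For every $\sigma>1$ there is $c>0$ with the following property. If $\kappa$ is sufficiently large and $6\le d\le\sqrt\kappa$, there is a pattern of order $n\le\kappa$ such that every algorithm which achieves (2) with $\omega=1/2$ and probability at least $2/3$, for all $g$ and all $G$ satisfying (3) with this pattern, needs at least*

$$c\,(d^3\kappa)^{1/5}/\ln\kappa$$

*products in the worst case.*

**Proof** Take $W$ from Lemma 10 and $G$ from (11), and define $g$ by $g^Tv=-e_1^T\bar v$. The scaling factor in Lemma 9 is known and can be ignored. A product with $G$ can be simulated by one product with $W$. The solution $s^*$ has zero deviations and mean $W^{-1}e_1$. Therefore (2) implies that $\bar s$ has relative error at most $\omega$ in the $W$-norm.

If the parameters are such that Lemma 9 gives (3), the algorithm thus solves the problem of Lemma 8 with probability at least $0.9\cdot2/3$. It must then use more than $r/100$ products. It remains to choose the parameters.

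If $k_0=k\ge\ln(200q)$, the condition number bound of Lemma 9 is $O(q\cdot q^2\cdot r^2)$, which is at most $c_1q^5k^2$ for a constant $c_1\ge144$. Let $k=\lfloor d/\sqrt{c_1}\rfloor$.

Suppose that $k\ge\ln\kappa$. Let $q$ be the largest integer with $c_1q^5k^2\le\kappa$. Then $q\ge1$, $4k+8\le d$, and $k\ge\ln(200q)$ for large $\kappa$. The order $r\ge kq$ is at least a constant multiple of $(d^3\kappa)^{1/5}$.

Otherwise $d=O(\ln\kappa)$, and we take instead $k=1$, $k_0=0$, $r=q$. The pattern has at most six positions per row, and the condition number bound is $O(r^5\ln r)$. We can therefore take $r$ of order $(\kappa/\ln\kappa)^{1/5}$, which proves the assertion in this case too. □

**Theorem 4** *For every $\sigma>1$ there is $c>0$ with the following property. If $\kappa$ is sufficiently large, $d\ge6$ and $\kappa^{1/5}\le t\le\kappa$, there is a pattern of order $O(dt^2)$ such that no algorithm using at most $dt$ products returns, with probability at least $2/3$ for every $G$ satisfying (3) with this pattern, an explicit positive definite matrix $P$ with*

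$$\mathrm{cond}(PG)\le c\sqrt{\frac\kappa{t\ln\kappa}}.$$

**Proof** Set $k=\lfloor(d-4)/2\rfloor\ge d/7$, $k_0=0$ and $q=\lceil1400t\rceil$, so that $r\ge200dt$. Let

$$W_0=XX^T/r,\qquad W=W_0+\lambda I,\qquad\lambda=c_1\sqrt{t\ln\kappa/\kappa},$$

where $c_1\ge1$. The bound in the theorem equals $cc_1/\lambda$. We take $c\le1/c_1$. If $\lambda>1$, this bound is less than one and there is nothing to prove.

Let $\lambda\le1$. On the event of Lemma 10 for $W_0$, Lemma 9 applies to $W$ with $\lambda_0=\lambda$, $z=0$ and $h^2=O(t\ln\kappa)$. Its condition number bound is $O(h^2/\lambda^2)$, which is at most $\kappa$ if $c_1$ is large enough.

Suppose that such an algorithm exists. The restriction of the form $P^{-1}$ to vectors with zero deviations is a form $H$ on $R^r$ with $\mathrm{cond}(H^{-1}W)\le cc_1/\lambda$. We have $\|W_0^{-1}\|=O(r^2)$ and $\lambda^2r^4\ge t^5/\kappa\ge1$. Therefore

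$$\mathrm{cond}(H^{-1}W_0)\le\frac{cc_1}\lambda\big(1+\lambda\|W_0^{-1}\|\big)=O(cc_1r^2).$$

If $c$ is small enough, the conjugate gradient method preconditioned by $H$ solves $W_0x=e_1$ with relative error $1/2$ in at most $r/200$ steps. The whole procedure uses at most $r/100$ products with $W_0$ and succeeds with probability at least $0.6$. This contradicts Lemma 8. □

The obstruction also occurs for a standard stencil. An exactly seven-point Hessian is determined by seven products, but a nearly seven-point Hessian behaves quite differently.

**Corollary 1** *Let $\sigma>1$, and consider the seven-point pattern on an $r\times r\times2$ grid, where $r\ge1000$ and $n=2r^2$. For some $\kappa=O(n^4)$, every algorithm as in Theorem 3 needs more than $\sqrt{n/2}/100$ products.*

**Proof** Let $x_{\alpha\beta}$ and $x'_{\alpha\beta}$ be the variables in the two layers. The copies of variable $\alpha$ are the row $(x_{\alpha\beta})_\beta$ and the column $(x'_{\beta\alpha})_\beta$. Together with the vertical edge at $(\alpha,\alpha)$, they form a tree in the grid with $2r$ vertices. Use the norm $|v|^2=\|v\|^2/(2r)$. A multiple $\Lambda$ of the Laplacian form of these trees satisfies $|\xi|^2\le\Lambda(v)\le O(r^2)|\xi|^2$.

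Let $W=XX^T/r$. With probability at least $0.9$, we have $\|W\|\le9$ and $W\succeq\lambda I$ with $1/\lambda=O(r^2)$. The form $E(v)=\sum W_{\alpha\beta}x_{\alpha\beta}x'_{\alpha\beta}$ uses only vertical edges. It equals $\bar v^TW\bar v$ when $\xi=0$, and it is bounded by $h|v|^2$ with $h=10r$.

As in (12), the form $E+M\Lambda$ with $M=2h^2/(\varepsilon^2\lambda)=O(r^4)$ differs from (11) by at most $\varepsilon G$. The condition number of $G$ is $O(Mr^2/\lambda)=O(r^8)$. The reduction to Lemma 8 is the same as in the proof of Theorem 3. □

## 5 Implementation notes and concluding remarks

The results concern the number of products, which is the relevant cost when gradient evaluations dominate the linear algebra. For a known pattern, problem (5) and step 4 of Algorithm 1 are convex problems of polynomial size. The resulting preconditioner is positive definite by construction, and it is applied by $\lceil\ln n\rceil$ independent sparse solves. For an unknown pattern, our method searches through all supports, so (R2) is a statement about information and not about running time.

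The logarithmic factors and the power of $\sigma$ in Section 3 are large, and we have not tried to reduce them. We have made no numerical experiments. We have also not analysed rounding errors, or the error caused by replacing products with gradient differences when $F$ is not quadratic.

The lower bounds need patterns in which many connected groups of variables are pairwise adjacent. Narrow bands do not have this property, so the lower bounds do not apply to the patterns used in [16]. Corollary 1 shows, however, that a small number of nonzero elements per row is not by itself enough to make a fictive pattern reliable.

Three questions remain open. The first is whether the term $d^2$ is necessary when the pattern is unknown. The second is the optimal dependence on $\sigma$. The third is the exponent of $\kappa$ for particular stencils. For the seven-point pattern, Corollary 1 and Theorem 2 place it between $1/8$ and $1/5$.
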